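# MINIMAX RATES FOR SMOOTHED AND UNSMOOTHED CONDITIONAL DISTRIBUTION FUNCTION ESTIMATORS IN NONSEPARABLE REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample from the model $Y=Z(X)$. Here $X$ has a density on $[0,1]^d$ bounded away from zero and infinity, and $Z$ is an independent random function with an arbitrary law on a given Hölder ball of order $m>1$. We determine the minimax rate of the mean integrated squared error for the conditional distribution function, exactly if $m\ne d/2$ and within a factor $\log n$ if $m=d/2$. The upper bound is attained, without any bandwidth, by minimizing the continuous ranked probability score over the model. The same holds for the energy score in every fixed response dimension. The best worst-case rate of unsmoothed estimators, and of estimators smoothed by a product kernel, is $n^{-1/(d+1)}$, which is slower by a power of $n$. General linear smoothing attains the minimax rate if and only if $d=1$.

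## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, where $X$ has distribution $F$ on $\mathcal X=[0,1]^d$ and $Y$ is real. Write $G_x$ for the conditional distribution function (d.f.) of $Y$ given $X=x$. Following Stone [16] and Stute [17], one usually estimates $G_x(y)$ by an *unsmoothed* estimator

$$\sum_i w_i(x)I_{[Y_i\le y]},\tag{1.1}$$

with real weights that depend on the data only through $X_1,\dots,X_n$. Mehra, Rama Krishnaiah and Rao [12] asked what is gained by smoothing in the response as well. Their rank nearest neighbor and Nadaraya–Watson estimators are built from a bivariate kernel, and belong to the class of *linear* estimators

$$\sum_i W_i(x,y,Y_i).\tag{1.2}$$

We allow the $W_i$ to be any measurable functions that are locally integrable in $y$. They may depend on $F$ and on all the $X_j$. The efficiency comparison in [12] concerns *product kernel* estimators

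$$\sum_i w_i(x)K(y-Y_i),\tag{1.3}$$

where $K$ has bounded variation, $K(-\infty)=0$ and $K(\infty)=1$. We let $K$ depend on $n$, $x$ and the $X_j$. The gain found in [12] is of second order: the relative efficiency tends to one, while the deficiency diverges. This parallels the unconditional result of Falk [6]; see also Hansen [8].

These comparisons assume that $G_x(y)$ is several times differentiable in $x$ for fixed $y$. That is a restriction on the noise as well as on the effect of the covariate. It already fails for $Y=X+U$ with $U$ uniform or discrete. A model that restricts only the effect of the covariate is the nonseparable regression $Y=g(X,U)$, where $U$ is independent of $X$ and $g$ is smooth in $x$ alone (cf. Hoderlein and Mammen [9]). With $Z=g(\cdot,U)$ it reads

$$Y=Z(X),\qquad G_x(y)=G^\Pi_x(y)=\Pi\{z:z(x)\le y\},\tag{1.4}$$

where the law $\Pi$ of $Z$ is any probability measure on a Hölder ball $\mathcal H$ of order $m>1$. The curves $z$ may cross, and $G_x$ may be discrete or singular.

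Our purpose is to find the best accuracy possible in (1.4), and how much of it each kind of smoothing delivers. The risk of an estimator $\tilde G$ is its mean squared error, integrated over both arguments:

$$E\|\tilde G-G\|^2,\qquad \|D\|^2=\int_{\mathcal X}\int_{\mathbb R}D_x(y)^2\,dy\,dF(x).$$

This is also the excess continuous ranked probability score (CRPS); see Gneiting and Raftery [7]. We study the estimator $\widehat G_n=G^{\widehat\Pi}$, where

$$\widehat\Pi\ \text{ minimizes }\ \frac1n\sum_{i=1}^n\int\big(G^{\Pi'}_{X_i}(y)-I_{[Y_i\le y]}\big)^2dy\ \text{ over all laws }\Pi'\text{ on }\mathcal H .\tag{1.5}$$

Put $q=d/m$ and

$$\beta=\frac1q\quad\text{if }q\ge2,\qquad\quad \beta=\min\Big\{\frac{2}{2+q},\ \frac{d+2-q}{2d+1-q}\Big\}\quad\text{if }q<2.\tag{1.6}$$

When $F$ has a density bounded away from zero and infinity, we prove that the smallest worst-case risk has the following order.

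| Estimators | Order of the minimax risk |
|---|---|
| unsmoothed (1.1), or product kernel (1.3) | $n^{-1/(d+1)}$ |
| linear (1.2) | $n^{-2m/(2m+1)}$ if $d=1$; $n^{-1/d}$ if $d\ge2$ |
| all | $n^{-\beta}$, attained by $\widehat G_n$ (within a factor $\log n$ if $q=2$) |

The exponent $2/(2+q)=2m/(2m+d)$ is the usual one for a single regression function. Thus for $d=1$, the setting of [12], the whole conditional d.f. can be estimated at the rate of the conditional mean, whatever the law of $Z$. An unsmoothed estimator needs about $n^{4m/(2m+1)}$ observations to match this. The last exponent in (1.6) takes over when $(d-q)(2-q)>2$, which happens for all large $m$ if $d\ge2$. It is the cost of surfaces that cross in many directions.

The closest earlier result known to us is that of Pic, Dombry, Naveau and Taillardat [13]. They show that local averaging is minimax for the same risk when $x\mapsto G_x$ is Hölder continuous in $L^2(dy)$. In (1.4) this holds in general only with exponent $1/2$, which gives the rate $n^{-1/(d+1)}$. Kunkel, Trabs and Gneiting [10] treat multivariate scores under smoothness conditions on the conditional law. Wasserstein and related losses are studied in [1], [4] and [18], under smoothness of order at most one or under density and manifold conditions. Minimum score fitting is analyzed by Dombry and Zaoui [5], and generative regression by Shen and Meinshausen [14] and by Chai, Fan and Gu [3].

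For (1.5), standard uniform deviation bounds suffice when $q\ge2$. When $q<2$ they give only $n^{-1/2}$, and this case is the substance of the paper. The main device is to decompose the empirical process along the *unobserved* curve $Z_i$ through each observation. It removes the need for any bound on conditional densities.

Section 2 lists the assumptions and some known facts. Section 3 establishes the minimax rate. Section 4 treats the estimators (1.1)–(1.3) and their deficiencies.

## 2. Assumptions and Preliminaries

The following assumptions are in force throughout. The letters $C$ and $c$ denote positive constants that depend only on $d$, $m$ and $f_0$. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $n\ge2$.

### 2.1. Assumptions

**A.I.** $F$ has a density $f$ with $f_0\le f\le 1/f_0$ on $\mathcal X$, for some $f_0>0$.

**A.II.** Let $m>1$ and $r=\lceil m\rceil-1$. The set $\mathcal H$ consists of the functions $z$ on $\mathcal X$ whose partial derivatives of orders $0,\dots,r$ are bounded by one, and which satisfy $|\partial^\alpha z(x)-\partial^\alpha z(x')|\le|x-x'|^{m-r}$ for $|\alpha|=r$. We have $Y_i=Z_i(X_i)$, where the pairs $(X_i,Z_i)$ are independent with law $F\otimes\Pi$, and $\Pi$ is a Borel probability measure on $\mathcal H$.

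The radius one is only a normalization of $Y$. Let $\mathcal G$ be the set of all $G^\Pi$. The set $\mathcal H$ is compact in the uniform norm, and the criterion in (1.5) is jointly continuous in $\Pi'$ and the data. Hence a measurable minimizer exists.

### 2.2. Preliminaries

Let $\eta_1,\eta_2,\dots$ be independent random signs, independent of all other variables. For the next facts see [20, Theorem 2.7.1 and Section 2.2] and [19, Chapter 2].

**PROPOSITION 2.1.**

(i) *For $0<\varepsilon\le1$, both $\mathcal H$ and $2\mathcal H$ contain $\varepsilon$-nets for the uniform norm with at most $\exp(C\varepsilon^{-q})$ elements.*

(ii) *Let $\zeta_i$ be i.i.d. Let $\mathcal F$ be a finite set of functions with $|g|\le b$ and $Eg^2(\zeta_1)\le\sigma^2$, and put $L=\log(2|\mathcal F|)$. Then*

$$E\max_{g\in\mathcal F}\Big|\frac1n\sum_i\eta_ig(\zeta_i)\Big|\le C\min\Big\{b\sqrt{L/n},\ \sigma\sqrt{L/n}+bL/n\Big\}.$$

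(iii) (Assouad) *Let $G^\omega$, $\omega\in\{-1,1\}^M$, be such that $\|G^\omega-G^{\omega'}\|^2$ is at least $\nu$ times the Hamming distance. Suppose that the laws of the sample at neighboring vertices are within $1-a$ in total variation. Then every estimator has risk at least $aM\nu/8$ at some vertex. If their Kullback–Leibler divergence is at most $t$, one may take $a=e^{-t}/2$.*

For integers $1/h\ge1$ and $s\ge0$, divide $\mathcal X$ into cubes of side $h$. Let $S_{h,s}$ be the orthogonal projection of $L^2(dx)$ onto the functions that are, on each cube, polynomials of degree at most $s$ in each variable. Let $Q$ be its kernel. Expansion in Legendre polynomials gives

$$\iint Q^2=\Big(\frac{s+1}{h}\Big)^d,\qquad \|S_{h,s}g\|_\infty\le(s+1)^d\|g\|_\infty.\tag{2.1}$$

## 3. Asymptotics of $\widehat G_n$

We begin by splitting the Heaviside function into scales. Take a real Schwartz function $\phi$ whose Fourier transform equals one near the origin and vanishes outside $[-1,1]$. Put $H(t)=\int_{-\infty}^t\phi$, and

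$$\Psi_1=H,\qquad \Psi_k(t)=H(kt)-H(kt/2),\quad k=2,4,8,\dots$$

Sums over $k$ will always run over powers of two. The functions $\Psi_k$ are entire, and

$$|\Psi_k(w)|\le Ce^{k|\operatorname{Im}w|},\qquad \sup_v\int_{-1}^1\Psi_k^2(y-v)\,dy\le\frac Ck,\qquad \int\Big|I_{[t\ge0]}-\sum_{k\le k'}\Psi_k(t)\Big|dt\le\frac C{k'}.\tag{3.1}$$

Let $\Phi_k$ be a primitive of $\Psi_k$. For $k\ge2$ the Fourier transform of $\Psi_k'$ vanishes near the origin. We therefore take $\Phi_k(t)=k^{-1}\Phi(kt)$ for $k\ge2$, with a fixed Schwartz function $\Phi$.

The first two lemmas concern the approximation of $\Phi_k(u)$, where $u$ is the difference of two curves. The first will be used for small $k$ and the second for large $k$.

**LEMMA 3.1.** *For real $k\ge1$ put $\tau_k=k^{-1}\log 2k$ and $s_k=\lceil m+C_0\log2k\rceil$, where $C_0$ is a sufficiently large constant. Let $\Lambda$ be entire with $|\Lambda'(w)|\le e^{k|\operatorname{Im}w|}$. If $u\in2\mathcal H$ and $h\le\tau_k/2$, then*

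$$\|(1-S_{h,s_k})\Lambda(u)\|_2\le Ch^m,\qquad \|(1-S_{h,s_k})\Lambda(u)\|_\infty\le C(\log2k)^dh^m.$$

PROOF. By (2.1), it is enough to approximate $\Lambda(u)$ on each cube, uniformly within $Ch^m$, by a polynomial of degree $s_k$. Let $P$ be the Taylor polynomial of $u$ of degree $r$ at a point $x_0$ of the cube. On the cube, $|\Lambda(u)-\Lambda(P)|\le Ch^m$.

Fix $x$ in the cube. Since $\tau_k\le1$, the entire function

$$\zeta\mapsto\Lambda\big(P(x_0+\zeta(x-x_0))\big)-\Lambda(P(x_0))$$

is bounded by $Ce^{Ck\tau_k}=C(2k)^C$ on the disc $|\zeta|\le\tau_k/h$. Its Taylor polynomial of degree $s_k$, evaluated at $\zeta=1$, is a polynomial in $x$ of degree at most $s_k$. By Cauchy's inequalities the remainder is at most

$$C(2k)^C(h/\tau_k)^{s_k}\le C(2k)^{C+m}\,2^{m-s_k}h^m.$$

This is at most $Ch^m$ when $C_0$ is large. $\square$

The next lemma rests on the fact that two smooth curves cannot cross often at a large angle. It is in the spirit of the composition estimates of Bourdaud and Meyer [2].

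**LEMMA 3.2.** *Fix $0\le\theta<1$ with $2\theta\le m/(m-1)$. Let $k\ge2$, $0<\varepsilon\le1/k$, and let $u,v\in2\mathcal H$ satisfy $\|u-v\|_\infty\le3\varepsilon$. Then $g=\Phi_k(u)-\Phi_k(v)$ satisfies*

$$\|(1-S_{h,0})g\|_2\le C\varepsilon\,(h\varepsilon^{-1/m})^\theta,\tag{3.2}$$

*where $C$ may depend on $\theta$. The same bound, with $\varepsilon=1/k$, holds for $g=\Phi_k(u)$.*

PROOF. Since $|g|\le C\varepsilon$, we may assume $h\varepsilon^{-1/m}\le1$. The operator $S_{h,0}$ is a product of $d$ projections $S^{(j)}$, each of which averages over one coordinate. Hence $\|(1-S_{h,0})g\|_2\le\sum_j\|(1-S^{(j)})g\|_2$, and by Fubini's theorem we may assume $d=1$.

A smooth partition of unity writes $\Phi$ as a sum of functions supported in the intervals $[l-1,l+1]$, $l\in\mathbb Z$, with summable $C^2$ norms. So it suffices to prove (3.2), uniformly in $l$, when $\Phi$ has such a support and $C^2$ norm at most one.

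Put $U=ku-l$. Then $g$ vanishes where $|U|>4$. Call a connected component $\Delta$ of $\{x\in[0,1]:|U(x)|<5\}$ *active* if it meets $\{|U|\le4\}$. We claim that

$$\sum_{\Delta\text{ active},\ |\Delta|\le t}|\Delta|\le C(tk^{1/m})^{2\theta},\qquad t>0.\tag{3.3}$$

This is trivial for $t\ge1$, so let $t<1$. An active component of length at most $t$ has an endpoint where $|U|=5$. It therefore contains a point where $|u'|\ge\sigma:=1/(kt)$. Such components exist only if $\sigma\le2$.

By Taylor's formula, $[0,1]$ can be cut into at most $C\sigma^{-1/(m-1)}$ pieces, on each of which $u'$ is within $\sigma/4$ of a polynomial $P$ of degree at most $r-1$. Within a piece, the set $\{|P|\ge3\sigma/4\}$ contains $\{|u'|\ge\sigma\}$ and is a union of at most $C$ intervals. On each of these intervals $u$ is monotone, so each of them meets at most one component. The sum in (3.3) is thus at most

$$Ct(kt)^{1/(m-1)}=C(tk^{1/m})^{m/(m-1)}.$$

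It is also at most one, and (3.3) follows.

For $w\in4\mathcal H$ and an interval of length $\lambda\le1$, Taylor's formula and Markov's inequality for polynomials give

$$\sup|w'|\le C\big(\lambda^{-1}\operatorname{osc}w+\lambda^{m-1}\big)$$

on that interval. Apply this to $u$ inside an active $\Delta$, with $\lambda=\min(|\Delta|,k^{-1/m})$, and to $u-v$ with $\lambda=\varepsilon^{1/m}$. We obtain

$$k|u'|\le C(|\Delta|^{-1}+k^{1/m})\ \text{ on }\Delta,\qquad |u'-v'|\le C\varepsilon^{1-1/m}.$$

Now $|g'|\le3k\varepsilon|u'|+|u'-v'|$ in the first case of the lemma, and $|g'|\le|u'|$ in the second. In both cases,

$$|g'|\le C\varepsilon\big(|\Delta|^{-1}+\varepsilon^{-1/m}\big)\quad\text{on }\Delta.$$

Let $g_1$ be the restriction of $g$ to the active components of length at most $h$, and put $g_2=g-g_1$. There are finitely many active components, and $g$ vanishes near the points where $|U|=5$. Hence $g_2$ is continuously differentiable. By Poincaré's inequality on each cell,

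$$\|(1-S_{h,0})g\|_2^2\le2\|g_1\|_2^2+2h^2\|g_2'\|_2^2\le C\varepsilon^2\Big\{\sum_{\Delta\text{ active}}|\Delta|\min\Big(1,\frac{h}{|\Delta|}\Big)^2+(h\varepsilon^{-1/m})^2\Big\}.$$

By (3.3) and $\theta<1$, the sum is at most

$$C\sum_{j\ge0}4^{-j}(2^jhk^{1/m})^{2\theta}\le C(hk^{1/m})^{2\theta}.$$

Since $k\le1/\varepsilon$ and $h\varepsilon^{-1/m}\le1$, this proves (3.2). $\square$

Fix $G=G^\Pi\in\mathcal G$. For $D=G^{\Pi'}-G$, define the excess score

$$\ell_D(x,v)=\int\Big\{\big(G_x^{\Pi'}(y)-I_{[v\le y]}\big)^2-\big(G_x(y)-I_{[v\le y]}\big)^2\Big\}dy.$$

Then $E\ell_D(X,Y)=\|D\|^2$. We use an offset supremum of the type considered by Liang, Rakhlin and Sridharan [11]:

$$\Omega_n=\sup_{\Pi'}\Big\{\frac4n\sum_i\eta_i\ell_D(X_i,Y_i)-\|D\|^2\Big\}.$$

**LEMMA 3.3.** *Uniformly in $\Pi$, we have $E\Omega_n\le Cn^{-\beta}$ if $q\ne2$, and $E\Omega_n\le Cn^{-1/2}\log n$ if $q=2$.*

PROOF. *Step 1: reduction.* Put $\Gamma(x,v)=\int D_x(y)I_{[v\le y]}\,dy$. Then

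$$\ell_D(x,v)=\int\Gamma(x,z_0(x))\,(\Pi'+\Pi)(dz_0)-2\Gamma(x,v).$$

Let $V=(V_1,\dots,V_n)$ range over the sequence $(Z_1,\dots,Z_n)$ and the constant sequences $(z_0,\dots,z_0)$, $z_0\in\mathcal H$. It follows that

$$\Big|\frac1n\sum_i\eta_i\ell_D(X_i,Y_i)\Big|\le4\sup_V|M(D,V)|,\qquad M(D,V)=\frac1n\sum_i\eta_i\Gamma(X_i,V_i(X_i)).\tag{3.4}$$

If $\rho$ maps each $u\in2\mathcal H$ to a function $\rho[u]$ on $\mathcal X$, set

$$B(\rho)=\sup_V\sup_{z\in\mathcal H}\Big|\frac1n\sum_i\eta_i\,\rho[z-V_i](X_i)\Big|.$$

This is at most the sum of two suprema of averages of i.i.d. terms. One is over $z\in\mathcal H$, with terms $\eta_i\rho[z-Z_i](X_i)$. The other is over $u\in2\mathcal H$, with terms $\eta_i\rho[u](X_i)$.

We shall bound both by *chaining from $\varepsilon_0$*. This means replacing the index by its nearest points in nets of meshes $\varepsilon_0,\varepsilon_0/2,\dots$, and applying Proposition 2.1(ii) to the first term and to each successive difference. At mesh $\varepsilon$ the two indices of a difference are within $3\varepsilon$ of each other, and $L\le C\varepsilon^{-q}$.

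Let $k_n$ be the largest power of two not exceeding $n^{1/q}$. Since

$$\Gamma(x,v)=-\int(z(x)-v)_+\,(\Pi'-\Pi)(dz),$$

we have $|M|\le2B(\rho)$ with $\rho[u]=u_+$. Chaining from $1$ and stopping at $1/k_n$ gives

$$EB(\rho)\le Cn^{-1/2}\sum_{k\le k_n}k^{q/2-1}+C/k_n.$$

This proves the lemma for $q\ge2$. From now on $q<2$.

*Step 2: decomposition along the curves.* The function $D_x$ is bounded by one and vanishes outside $[-1,1]$. By (3.1), $\Gamma$ differs by at most $C/k_n$ from $\sum_{k\le k_n}\Gamma_k$, where

$$\Gamma_k(x,v)=\int D_x(y)\Psi_k(y-v)\,dy=-\int\Phi_k(z(x)-v)\,(\Pi'-\Pi)(dz).\tag{3.5}$$

For each $k$ we shall choose a projection $S_k$ of the form $S_{h,s}$, with kernel $Q_k$ and rank $N_k$. For each $i$, split the function $x\mapsto\Gamma_k(x,V_i(x))$ into its image under $S_k$ and a remainder, and evaluate both at $X_i$.

By the first expression in (3.5), the projected parts contribute $\int_{\mathcal X}\int_{-1}^1D\,\Xi_k\,dy\,dx$ to $M(D,V)$, where

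$$\Xi_k(x,y)=\frac1n\sum_i\eta_iQ_k(X_i,x)\Psi_k(y-V_i(x)).$$

For $V=(Z_1,\dots,Z_n)$, the orthogonality of the signs, (2.1) and (3.1) give $E\|\Xi_k\|_2^2\le CN_k/(kn)$. For every constant sequence,

$$\|\Xi_k\|_2^2\le\frac Ck\int\Big(\frac1n\sum_i\eta_iQ_k(X_i,x)\Big)^2dx.$$

The right side does not involve $z_0$, and its mean is again at most $CN_k/(kn)$.

By the second expression in (3.5), the remainders contribute at most $2B(\rho_k)$, where $\rho_k[u]=(1-S_k)\Phi_k(u)$. Using A.I, we conclude that for all $D$ and $V$,

$$|M(D,V)|\le\|D\|\sum_{k\le k_n}A_k+2\sum_{k\le k_n}B(\rho_k)+\frac C{k_n},\qquad EA_k^2\le\frac{CN_k}{kn},$$

where the $A_k$ do not depend on $D$ or $V$. Insert this in (3.4), maximize over $\|D\|$, and apply Minkowski's inequality. This yields

$$E\Omega_n\le C\Big(\sum_{k\le k_n}\sqrt{\frac{N_k}{kn}}\Big)^2+C\sum_{k\le k_n}EB(\rho_k)+Cn^{-1/q}.$$

Put $\delta=n^{-\beta/2}$ and

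$$t_k=\delta\sqrt{N_k/k}+\sqrt n\,EB(\rho_k).$$

Since $\beta<\min(1,1/q)$, it remains to show that $\sum_{k\le k_n}t_k\le C\sqrt n\,\delta^2$. By (1.6),

$$\max\big\{\delta^{1-q/2},\ \delta^{(3-q)/(d+2-q)}\big\}\le\sqrt n\,\delta^2.\tag{3.6}$$

Let $\theta<m-d/2$ satisfy the conditions of Lemma 3.2; its value is chosen in Step 5. Define

$$\gamma=1+(1-1/m)(d+2\theta),\qquad k_*=\delta^{-2/\gamma}\ge1.$$

*Step 3: the scales $k\le k_*$.* Take $s=s_k$ and $1/h=\lceil\max\{(k/\delta^2)^{1/(2m)},\,2/\tau_k\}\rceil$. Then

$$N_k\le C(\log2k)^d(k/\delta^2)^{q/2}+Ck^d.$$

By Lemma 3.1 and (2.1),

$$\|\rho_k[u]\|_\infty\le C(\log2k)^dh^m,\qquad \|\rho_k[u]-\rho_k[v]\|_\infty\le C(\log2k)^d\|u-v\|_\infty.$$

Chaining from $h^m$, with the first bound in Proposition 2.1(ii), gives $\sqrt n\,EB(\rho_k)\le C(\log2k)^dh^{m(1-q/2)}$. Therefore

$$t_k\le C(\log2k)^d(\delta^2/k)^{(2-q)/4}+C\delta k^{(d-1)/2}.\tag{3.7}$$

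The first terms on the right sum over $k$ to at most $C\delta^{1-q/2}$.

*Step 4: the scales $k_*<k\le k_n$.* Take $s=0$ and $1/h=\lceil k^{1/m}(k\delta^2)^{-1/(d+2\theta)}\rceil$. Chain from $1/k$ and stop at $1/k_n$.

At mesh $\varepsilon$ the functions are bounded by $C\varepsilon$. Because $X_i$ is independent of $Z_i$ and has a bounded density, Lemma 3.2 bounds their root mean squares by $Ch^\theta\varepsilon^{1-\theta/m}$. The second bound in Proposition 2.1(ii) gives

$$EB(\rho_k)\le C\sum_\varepsilon\Big(n^{-1/2}h^\theta\varepsilon^{1-\theta/m-q/2}+n^{-1}\varepsilon^{1-q}\Big)+\frac C{k_n}.$$

The exponent $1-\theta/m-q/2$ is positive, so

$$EB(\rho_k)\le Cn^{-1/2}k^{q/2-1}(hk^{1/m})^\theta+C(n^{-1}+n^{-1/q})\log n.$$

Put $b=\theta/(d+2\theta)$. With the chosen $h$ we obtain

$$t_k\le Ck^{q/2-1}(k\delta^2)^b+C\delta k^{-1/2}+C\sqrt n\,(n^{-1}+n^{-1/q})\log n.\tag{3.8}$$

There are $O(\log n)$ scales, so the last two terms sum to $O(\sqrt n\,\delta^2)$. The first term decreases geometrically in $k$, because $\theta<m-d/2$ implies $b<(2-q)/4$. At $k=k_*$ it equals $C\delta k_*^{(d-1)/2}$.

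*Step 5: the choice of $\theta$.* If $d=1$, take $\theta=0$. The terms of (3.7) and (3.8) not yet accounted for then sum to at most $C\delta\log(2/\delta)\le C\delta^{1-q/2}$, and (3.6) finishes the proof.

If $d\ge2$, these terms sum to at most

$$C\delta k_*^{(d-1)/2}=C\delta^{1-(d-1)/\gamma}.$$

Put $\theta_1=m/(2m-2)$ and $\theta_2=m-d/2$. If $m\le2$, then $\theta_2\le1\le\theta_1$. If $m>2$, then $\theta_1<1$. Both of the following choices are therefore admissible.

If $\theta_1<\theta_2$, take $\theta=\theta_1$. Then $\gamma=d+2-q$, and $1-(d-1)/\gamma=(3-q)/(d+2-q)$.

If $\theta_2\le\theta_1$, take $\theta$ slightly below $\theta_2$. As $\theta\uparrow\theta_2$ we have $\gamma\to2m-1$, and $(d-1)/(2m-1)<q/2$ because $d<2m$. We can thus arrange that $(d-1)/\gamma\le q/2$.

In either case (3.6) completes the proof. $\square$

We can now state the main result.

**THEOREM 3.1.** *Assume A.I and A.II, and let $\beta$ be given by (1.6).*

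(a) *Every measurable minimizer in (1.5) satisfies*

$$\sup_{G\in\mathcal G}E\|\widehat G_n-G\|^2\le Cn^{-\beta}\qquad\text{if }m\ne d/2.$$

*If $m=d/2$, the bound holds with an additional factor $\log n$.*

(b) *For all large $n$, every estimator $\tilde G$, even one that uses $F$, satisfies*

$$\sup_{G\in\mathcal G}E\|\tilde G-G\|^2\ge cn^{-\beta}.$$

PROOF. (a) Put $\widehat D=\widehat G_n-G$. By definition, $\sum_i\ell_{\widehat D}(X_i,Y_i)\le0$. Hence

$$\|\widehat D\|^2\le\sup_{\Pi'}\Big\{\frac2n\sum_i\big[E\ell_D(X,Y)-\ell_D(X_i,Y_i)\big]-\|D\|^2\Big\}.$$

Introduce an independent copy of the sample and random signs, and assign half of $\|D\|^2$ to each sample. This gives $E\|\widehat D\|^2\le E\Omega_n$, and Lemma 3.3 applies.

(b) Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. For an integer $J\ge1$, put $\psi_j(x)=\psi(Jx-j)$, $j\in\{0,\dots,J-1\}^d$.

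First take $J=\lceil n^{1/d}\rceil$, and let $Z$ be the nonrandom function $z_\omega=cJ^{-m}\sum_j\omega_j\psi_j$. It lies in $\mathcal H$ for small $c$. Here

$$\|G^\omega-G^{\omega'}\|^2=\int|z_\omega-z_{\omega'}|\,dF,$$

so we may take $\nu=cJ^{-m-d}$ in Proposition 2.1(iii). Neighboring vertices give the same sample whenever a certain cube contains no $X_i$. That event has probability at least $c$. We obtain the lower bound $cn^{-1/q}$.

For the other two bounds we use families of nearly flat surfaces with many different slopes. The near orthogonality of ridge functions with vanishing moments, used below, also underlies the entropy bounds of Siegel and Xu [15].

Let $\chi$ be the $(d+1)$st derivative of a nonzero smooth function with compact support in $(0,1)$, scaled so that $|\chi'|\le1/2$. For $|s|\le1$, the function $t+s\chi(t)$ is a d.f. on $[0,1]$. Its inverse $\Theta(s,\cdot)$ is smooth in both arguments, and $\Theta(0,u)=u$.

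Let $k,J,R$ be positive integers and let $0<\alpha\le1$. With small constants $c_1,c_2$, suppose that

$$\alpha J^m\le c_1k,\qquad R=1\ \text{ or }\ R\le c_2k/J,\qquad n\alpha^2\le CkJ^dR^{2d}.\tag{3.9}$$

With probability $1/2$, let $Z$ be a constant drawn uniformly from $[-1,1]$. Otherwise draw, independently and uniformly,

$$a\in(4dR)^{-1}\{0,\dots,R-1\}^d,\qquad l\in\{0,\dots,k-1\},\qquad U\in[0,1],$$

and set

$$Z(x)=a\cdot x+\frac1{4k}\Big\{l+\Theta\Big(\alpha\sum_j\omega_{alj}\psi_j(x),\,U\Big)\Big\}.$$

This function takes values in $[0,1/2]$. For $1\le i\le r+1$, the derivatives of order $i$ of its second term are bounded by $C\alpha J^i/k$. So the first condition in (3.9) ensures that $Z\in\mathcal H$. The conditional d.f. is

$$G^\omega=G^0+\frac{\alpha}{2kR^d}\sum_{a,l,j}\omega_{alj}\chi_{alj},\qquad \chi_{alj}(x,y)=\psi_j(x)\,\chi\big(4k(y-a\cdot x)-l\big),$$

where $G^0$ does not depend on $\omega$.

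All the $\chi_{alj}$ have the same squared $L^2$ norm $\nu_0$, of order $1/(kJ^d)$. Two distinct ones are orthogonal unless they have the same $j$ and different slopes $a,a'$. In that case their inner product has the form

$$\frac1{4kJ^d}\int\psi^2(t)\,\chi^*(v\cdot t+t_0)\,dt,\qquad v=\frac{4k(a-a')}{J},$$

where $\chi^*(s)=\int\chi(t)\chi(t+s)\,dt$ and $t_0$ is real.

The function $\chi^*$ is the derivative of order $2d+2$ of a smooth function supported in $[-1,1]$. Integration by parts bounds the inner product by $C\nu_0|v|^{-2d-2}$. Moreover, for given $(a,l,j)$ and $a'$, it vanishes for all but $C(1+|v|)$ values of $l'$. The vectors $v$ lie in a lattice of spacing $k/(dJR)\ge1/(dc_2)$. Hence, for small $c_2$, the absolute values of the off-diagonal entries in each row of the Gram matrix sum to at most $\nu_0/2$.

The least eigenvalue of the Gram matrix is therefore at least $\nu_0/2$. In Proposition 2.1(iii) we may take

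$$M=kJ^dR^d,\qquad \nu=c\,\alpha^2k^{-3}J^{-d}R^{-2d}.$$

The conditional densities are at least $1/4$ on $[-1,1]$. Changing one sign alters them by at most $2\alpha R^{-d}$, on a set of measure at most $1/(kJ^d)$. By the $\chi^2$ bound and (3.9), the Kullback–Leibler divergence between the two laws of the sample is at most

$$Cn\alpha^2R^{-2d}/(kJ^d)\le C.$$

Thus the minimax risk is at least $c\,\alpha^2k^{-2}R^{-d}$.

The choice $k=R=1$, $J=\lceil n^{1/(2m+d)}\rceil$, $\alpha=c_1J^{-m}$ gives the lower bound $cn^{-2/(2+q)}$. Finally take

$$k=\lceil n^{1/(2d+1-q)}\rceil,\qquad J=\lfloor k^{1/m}\rfloor,\qquad R=\lfloor c_2k/J\rfloor,\qquad \alpha=c_1.$$

Since $m>1$, $R^d$ is of order $k^{d-q}$ for large $n$, and (3.9) holds. The resulting lower bound is $ck^{-(d+2-q)}$, which gives the last exponent in (1.6). $\square$

The theorem extends to responses in $\mathbb R^p$. Let $\mathcal H_p$ consist of the maps $z:\mathcal X\to\mathbb R^p$ with $e\cdot z\in\mathcal H$ for every unit vector $e$. The energy score of a law $P$ at a point $y$, and the corresponding divergence, are

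$$\int|v-y|\,dP(v)-\tfrac12\iint|v-v'|\,dP\,dP,\qquad \mathcal E(P,P')=-\tfrac12\iint|v-v'|\,d(P-P')\,d(P-P').$$

**COROLLARY 3.1.** *Assume A.I, and A.II with $\mathcal H_p$ in place of $\mathcal H$. Let $P_x$ be the law of $Z(x)$, and let the loss be $\int\mathcal E(\tilde P_x,P_x)\,dF(x)$. Then Theorem 3.1 holds, with constants depending also on $p$, when (1.5) is replaced by minimization of the average energy score over all laws on $\mathcal H_p$.*

PROOF. For $p=1$, the energy score is the integral in (1.5), and $\mathcal E$ is the squared $L^2$ distance between the d.f.'s [7]. In general $|v|=c_p\int|e\cdot v|\,de$, the integral being over the unit sphere. So both the score and the loss equal $c_p$ times the integrals of their scalar versions for the response $e\cdot Y$.

A supremum of integrals is at most the integral of the suprema. The proof of part (a) therefore bounds the risk by $c_p\int E\Omega_n(e)\,de$, where $\Omega_n(e)$ is formed from the curves $e\cdot Z_i$. Lemma 3.3 applies to each $e$.

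For the lower bound, place the finite families used in part (b) on the first coordinate axis. Since $\mathcal E^{1/2}$ is a Hilbertian metric, Assouad's bound applies unchanged. $\square$

REMARK 3.1. The estimator $\widehat G_n$ uses the ball $\mathcal H$, but it uses neither $F$ nor a bandwidth. The projections $S_k$ occur only in the proof. If the minimum in (1.5) is missed by at most $t$, the same proof adds $2t$ to the risk bound. Replacing $\widehat\Pi$ by the empirical law of $n$ curves drawn from it raises the criterion by at most $1/(2n)$ on average. It is therefore enough to minimize over $n$ equally weighted curves. We make no claim about the computational cost of doing so.

## 4. Relative Deficiencies of Unsmoothed and Linear Estimators

Fix $x$ and condition on $X_1,\dots,X_n$. We test a linear estimator under three schemes, none of which depends on $x$.

- Under $E_0$, each $Z_i$ is a constant drawn uniformly from $[-1,1]$.
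- Under $E_1$, all the $Z_i$ equal one affine function $x'\mapsto b_0+a\cdot x'$. Its coefficients are drawn once, uniformly from the box $|b_0|\le1/2$, $\max_j|a_j|\le1/(4d)$.
- Under $E_2$, all the $Z_i$ vanish.

Thus $E_0$ and $E_2$ correspond to members of $\mathcal G$, and $E_1$ to an average over members of $\mathcal G$. In each case $\varphi_x$ denotes the characteristic function of the true $G_x$. Put

$$\nu_k=\sum_i(1+k|X_i-x|)^{-2d}.$$

**LEMMA 4.1.** *There is a constant $c_0\in(0,1/4]$ with the following property. Let $k$ be sufficiently large, let $\xi\in[k,2k]$, and let $T=\sum_iT_i(Y_i)$ be a complex statistic such that*

$$E_0|T-\varphi_x(\xi)|^2+E_1|T-\varphi_x(\xi)|^2\le c_0.$$

*Then $\operatorname{Var}_0T\ge c/\nu_k$.*

PROOF. Write $T=\mu+\sum_it_i(Y_i)$ with $E_0t_i(Y_i)=0$. Then $|\mu|\le2$.

Fix a smooth probability density $\lambda(b,a)$ supported in $|b|\le1/4$, $\max_j|a_j|\le1/(4d)$. Consider the affine function $x'\mapsto b+a\cdot(x'-x)$, for which $\varphi_x(\xi)=e^{\mathrm i\xi b}$. When $(b,a)$ has density $\lambda$, the law of this function is at most $C$ times the law used in $E_1$. Hence, for small $c_0$,

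$$\Big|\iint e^{-\mathrm i\xi b}\,T\,\lambda(b,a)\,db\,da-1\Big|\le C\sqrt{c_0}\le\frac14.$$

For large $k$, the constant $\mu$ contributes at most $1/4$ to the integral. After the substitution $y=b+a\cdot(X_i-x)$, the contribution of $t_i$ is

$$\int_{-1}^1t_i(y)e^{-\mathrm i\xi y}\Big[\int e^{\mathrm i\xi a\cdot(X_i-x)}\lambda\big(y-a\cdot(X_i-x),a\big)\,da\Big]dy.$$

Integration by parts in $a$ bounds the bracket by $C(1+k|X_i-x|)^{-d}$. The Cauchy–Schwarz inequality now gives $1/2\le C(\nu_k\operatorname{Var}_0T)^{1/2}$. $\square$

**THEOREM 4.1.** *Assume A.I and A.II. As $n\to\infty$, the infimum of $\sup_{G\in\mathcal G}E\|\tilde G-G\|^2$ has the following exact order.*

(a) *Over the unsmoothed estimators (1.1), and also over the product kernel estimators (1.3), the order is $n^{-1/(d+1)}$.*

(b) *Over the linear estimators (1.2), the order is $n^{-2m/(2m+1)}$ if $d=1$, and $n^{-1/d}$ if $d\ge2$.*

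PROOF. *Lower bounds.* For an estimator (1.2), put

$$T_\xi=e^{\mathrm i\xi}-\mathrm i\xi\int_{-1}^1e^{\mathrm i\xi y}\tilde G_x(y)\,dy.$$

For an estimator (1.3), a class which includes (1.1), put instead

$$T_\xi=\kappa(\xi)\sum_iw_ie^{\mathrm i\xi Y_i},\qquad \kappa(\xi)=\int e^{\mathrm i\xi t}dK(t).$$

In both cases $T_\xi$ has the form required in Lemma 4.1. Plancherel's theorem gives

$$\int(\tilde G_x-G_x)^2dy\ge\frac1{2\pi}\int|T_\xi-\varphi_x(\xi)|^2\,\xi^{-2}d\xi.$$

Define

$$e(\xi)=\sum_{j=0}^2E_j|T_\xi-\varphi_x(\xi)|^2,\qquad \varrho=\int_0^\infty e(\xi)\,\xi^{-2}d\xi.$$

The mean of $\varrho$ over $x$ and the design is at most $6\pi$ times the maximum risk.

There are points $\xi\in[k,2k]$ and $\xi'\in[1,2]$ with $e(\xi)\le2k\varrho$ and $e(\xi')\le2\varrho$. If $2k\varrho\le c_0$, Lemma 4.1 gives $2k\varrho\ge\operatorname{Var}_0T_\xi\ge c/\nu_k$. So in every case

$$\varrho\ge ck^{-1}\min(1,1/\nu_k).\tag{4.1}$$

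For a product kernel we can say more. If $2k\varrho\le c_0$, the term $E_2$ shows that $|\kappa-1|\le1/2$ at both $\xi$ and $\xi'$. Also, for every $t>0$,

$$\operatorname{Var}_0T_t=|\kappa(t)|^2\Big(1-\frac{\sin^2t}{t^2}\Big)\sum_iw_i^2.$$

Hence $2\varrho\ge\operatorname{Var}_0T_{\xi'}\ge c\operatorname{Var}_0T_\xi\ge c/\nu_k$. So for a product kernel, in every case,

$$\varrho\ge c\min(1/k,1/\nu_k).\tag{4.2}$$

By A.I and Markov's inequality, $\nu_k\le Cnk^{-d}$ with probability at least $1/2$. Taking $k=n^{1/(d+1)}$ in (4.2) proves the lower bound in (a). Taking $k=n^{1/d}$ in (4.1) proves the lower bound in (b) for $d\ge2$. For $d=1$ it is contained in Theorem 3.1(b).

*Upper bound in* (a) (cf. [13]). Use the empirical d.f. of the responses whose covariates lie in the same cube of side $h$ as $x$. If that cube is empty, use all the responses. Since

$$\int(G_x-G_{x'})^2dy\le E|Z(x)-Z(x')|\le C|x-x'|,$$

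the risk is at most $Ch+C/(nh^d)$. Take $h$ of order $n^{-1/(d+1)}$.

*Upper bound in* (b). Write $\bar y=(y+1)/2$. On $[-1,1]$ we have the expansion

$$G_x(y)=\bar y+\sum_{j\ge1}\frac2{\pi j}\,g_j(x)\sin(\pi j\bar y),\qquad g_j(x)=E\cos\big(\pi j\bar Z(x)\big).$$

Keep the terms with $j\le n^{1/d}$, and replace $g_j$ by

$$\tilde g_j(x)=\frac1n\sum_i\frac{Q_j(x,X_i)}{f(X_i)}\cos(\pi j\bar Y_i).$$

Here $Q_j$ is the kernel of $S_{h,s}$, with $s=s_{2j}$ and $1/h=\lceil\max\{(nj^2)^{1/(2m+d)},\,2/\tau_{2j}\}\rceil$. Set the estimator equal to $0$ for $y<-1$ and to $1$ for $y>1$. It is of the form (1.2).

The mean of $\tilde g_j$ is $S_{h,s}g_j$. By Lemma 3.1 with $k=2j$, its bias has norm at most $Cjh^m$. By (2.1), its integrated variance is at most $C(s/h)^d/n$. Parseval's identity bounds the risk by

$$C\sum_{j\le n^{1/d}}(\log4j)^d(nj^2)^{-2/(2+q)}+\frac Cn\sum_{j\le n^{1/d}}j^{d-2}+Cn^{-1/d}.$$

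If $q<2$, the first term is $O(n^{-2/(2+q)})$, and this is $O(n^{-1/d})$ when $d\ge2$. If $q\ge2$, it is at most a power of $\log n$ times $n^{-(2d+2-q)/(d(2+q))}$, which is $o(n^{-1/d})$ because $q<d$. The second term is $O(n^{-1}\log n)$ for $d=1$ and $O(n^{-1/d})$ for $d\ge2$. $\square$

### Relative Efficiency and Deficiency

Let $\mathcal N(n)$ be the least sample size at which some unsmoothed estimator has maximum risk over $\mathcal G$ no larger than that of $\widehat G_n$. The relative efficiency of the unsmoothed class is $n/\mathcal N(n)$, and its deficiency is $\mathcal N(n)-n$.

**COROLLARY 4.1.** *Assume A.I and A.II.*

(a) *If $m\ne d/2$, then $\mathcal N(n)$ and the deficiency have exact order $n^{(d+1)\beta}$, where $(d+1)\beta>1$. The same is true for product kernel estimators.*

(b) *Linear estimators attain the minimax rate if and only if $d=1$.*

PROOF. By (1.6), $\beta=2m/(2m+1)>1/2$ if $d=1$, and $\beta>1/d$ if $d\ge2$. Both parts now follow by comparing Theorems 3.1 and 4.1. $\square$

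REMARK 4.1. For $d=1$ the loss of efficiency already occurs at a single fixed law. Let $Z$ be the function $x\mapsto x$ or the constant $-1$, each with probability $1/2$. This law satisfies A.II for every $m$.

Given the design, the estimator (1.1) has variance $\frac14\sum_iw_i^2$ for $-1<y<0$. Put $h=n^{-1/2}$. For $y\in[x-h,x)$, its bias $b$ satisfies

$$2\{b(y+h)-b(y)\}=\sum_iw_iI_{[y<X_i\le y+h]}-1.$$

If the right side is at most $-1/2$ for all such $y$, then $\int b^2dy\ge ch$. Otherwise the Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge1/(4N)$, where $N$ is the number of $X_i$ within $h$ of $x$. Since $EN\le Cnh$, every unsmoothed estimator has risk at least $cn^{-1/2}$ at this law. The risk of $\widehat G_n$ there is $O(n^{-2m/(2m+1)})$.

REMARK 4.2. Theorem 4.1(a) agrees with the finding of [12] that product kernels bring no gain of first order. Such a kernel uses the same covariate weights at every frequency of the response, and this is what leads to (4.2). The linear estimator in part (b) gains a power of $n$ by using narrower windows in $x$ at higher frequencies. With several covariates even this is not enough, and the optimal rate requires a nonlinear estimator such as (1.5).
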